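# Global Analysis of Quadratic Programs by Eliminating One Variable at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that a quadratic program with linear constraints, convex or not, can be settled by finitely many exact arithmetic operations and comparisons. The procedure finds a global minimizer, finds a feasible halfline on which the minimand tends to $-\infty$, or reports infeasibility. The proof uses only the minimization of a quadratic in one variable over an interval.

## 1. Introduction

Given real data $D,c,A,b$, consider the problem

$$
\begin{aligned}
&\text{minimize:} && f(x)=\tfrac12x^TDx+c^Tx\\
&\text{subject to:} && x\in P=\{x\in\mathbb R^n: Ax\le b\}.
\end{aligned}\tag{1}
$$

We give a new proof of the following result of Eaves [4] and Perold [7], stated here so that $P$ may be empty.

**Theorem.** *There is a procedure which, for any problem (1), stops after finitely many exact arithmetic operations and comparisons with one of the following:*

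*(a) the correct conclusion that $P$ is empty;*

*(b) a global minimizer of $f$ on $P$;*

*(c) a halfline $\{u+\theta v:\theta\ge0\}\subseteq P$ such that $f(u+\theta v)\to-\infty$ as $\theta\to\infty$.*

The theorem contains the Frank–Wolfe existence theorem [5] and its halfline form [3]. Neither is assumed below.

Perold diagonalizes $D$ orthogonally, tests a recession cone by linear programming, and eliminates the concave variables by enumerating extreme points. He takes a finite algorithm for the convex case as given.

The closest recent work is that of Plutenko [8], who recurses on hyperplanes down to one variable, over any ordered field. At each stage he diagonalizes $f$, tests an unconstrained minimizer, splits $P$ among the $2^n$ orthants, and passes to the facets of every piece. He proves attainment, detection of infeasibility and detection of unboundedness separately. His algorithm reports unboundedness without returning a halfline.

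Our proof needs no diagonalization, polyhedral theory, Kuhn–Tucker conditions or compactness, and it calls no linear or convex programming routine. All three outcomes follow from one observation. If $|x_1|\le|x_2|$, then $x_1$ lies in the bounded interval with ends $\pm x_2$, and these ends are *linear* in the remaining variables. Minimizing over $x_1$ within that interval therefore leads to one of a few hyperplanes that can be listed in advance.

The recursive scheme follows [7] and [8], and the orthant walls of [8] are a precedent for using auxiliary hyperplanes. Moving one variable until a constraint binds or a partial derivative vanishes is the basic step of Beale's method [1]. Eliminating a variable by substituting finitely many test expressions is standard in quantifier elimination [6], and artificial bounds occur in the existence proofs [2, 3]. What we add is the use of two variables as bounds for each other, which makes a separate analysis of unboundedness unnecessary when $n\ge2$.

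## 2. Notation

We write $(D,c,A,b)$ for problem (1), where $A$ has $m\ge0$ rows. The $i$th row of a matrix $M$ is $M_{i\cdot}$. We take $n\ge1$, since for $n=0$ one need only test whether $b\ge0$.

Replacing $D$ by $\frac12(D+D^T)$ leaves $f$ unchanged, so we take $D$ symmetric. Then $\partial f/\partial x_j=D_{j\cdot}x+c_j$.

To *solve* a problem means to produce (a), (b) or (c) as in the theorem. Adding a constant to the minimand does not affect the answer.

## 3. Preliminary Results

The first lemma records the familiar case of one variable.

**3.1 Lemma:** *The problem of minimizing $q(t)=pt^2+rt+s$ on a set $I\subseteq\mathbb R$ defined by finitely many inequalities $a_it\le\beta_i$ can be solved. If $I$ is nonempty and bounded, there is a minimizer $t^*$ such that either*

*(i) $a_it^*=\beta_i$ for some $i$ with $a_i\ne0$, or*

*(ii) $p>0$ and $q'(t^*)=0$.*

*Proof.* An inequality with $a_i=0$ holds for all $t$ or for none. Each other inequality bounds $t$ above or below by $\beta_i/a_i$. Comparing these numbers, we find either that $I$ is empty or that it is a closed interval whose endpoints, if any, satisfy (i). In the latter case there are three possibilities.

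- If $p>0$, the point of $I$ nearest to $-r/(2p)$ is a minimizer. It is an endpoint or satisfies (ii).
- If $p<0$ and $I$ is bounded, the better endpoint is a minimizer by concavity. If $p<0$ and $I$ is unbounded, any halfline in $I$ gives (c).
- If $p=0$ and $r\ne0$, move in $I$ in the direction in which $q$ decreases. This gives a minimizing endpoint or a halfline as in (c). If $p=r=0$, take any endpoint, or $0$ when $I=\mathbb R$. ∎

For $n\ge2$, consider the $m+4$ linear equations

$$
\begin{aligned}
A_{i\cdot}x&=b_i &&(i=1,\dots,m),\\
D_{j\cdot}x+c_j&=0 &&(j=1,2),\\
x_1&=\pm x_2 .
\end{aligned}\tag{2}
$$

Discard any equation in which every variable has coefficient zero. Let $\mathcal H$ be the collection of hyperplanes defined by the rest.

**3.2 Lemma:** *Let $n\ge2$. For every $x\in P$ there is a point $y\in P$, lying on a hyperplane of $\mathcal H$, with $f(y)\le f(x)$.*

*Proof.* The list (2) treats the indices $1$ and $2$ alike, so we may suppose that $|x_1|\le|x_2|$. Put

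$$
y(t)=(t,x_2,\dots,x_n)^T,\qquad I=\{t: Ay(t)\le b,\ -|x_2|\le t\le|x_2|\}.
$$

The set $I$ is bounded and contains $x_1$. Apply Lemma 3.1 to $q(t)=f(y(t))$, for which $p=\frac12D_{11}$, and let $y=y(t^*)$. Then $y\in P$ and $f(y)\le q(x_1)=f(x)$.

In case (i), either $y_1=\pm y_2$, or $A_{i\cdot}y=b_i$ for some $i$ with $A_{i1}\ne0$. In case (ii), $D_{1\cdot}y+c_1=0$ and $D_{11}>0$. In both cases $y$ satisfies an equation of (2) that was not discarded. ∎

## 4. The Procedure

We describe the procedure and prove the theorem together, by induction on $n$.

**4.1:** If $n=1$, solve the problem by Lemma 3.1 and stop.

**4.2:** If $n\ge2$, form $\mathcal H$. For each $\gamma\in\mathcal H$, use its equation to express one variable with nonzero coefficient in terms of the others. This gives a parametrization

$$
\gamma=\{Hz+h:z\in\mathbb R^{n-1}\},
$$

where $H$ and $h$ depend on $\gamma$. Substitute $x=Hz+h$ in (1) and drop the constant $f(h)$. The problem of minimizing $f$ on $P\cap\gamma$ becomes

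$$
\bigl(H^TDH,\ H^T(Dh+c),\ AH,\ b-Ah\bigr).\tag{3}
$$

This has the form (1) with $n-1$ variables. Solve each of these finitely many problems recursively.

**4.3:** Combine the answers as follows.

(i) Suppose that some problem (3) returns a halfline $\{z+\theta w:\theta\ge0\}$. Its image $\{(Hz+h)+\theta Hw:\theta\ge0\}$ lies in $P$, and $f$ tends to $-\infty$ along it. This is outcome (c).

(ii) Suppose that every problem (3) is infeasible. Then $P$ meets no hyperplane of $\mathcal H$, so $P$ is empty by Lemma 3.2. This is outcome (a).

(iii) Otherwise at least one $\gamma\in\mathcal H$ meets $P$, and each such $\gamma$ yields a minimizer $x^\gamma$ of $f$ on $P\cap\gamma$. Among these points choose $x^*$ with the least value of $f$. For any $x\in P$, Lemma 3.2 supplies $\gamma\in\mathcal H$ and $y\in P\cap\gamma$ with $f(y)\le f(x)$. Hence

$$
f(x^*)\le f(x^\gamma)\le f(y)\le f(x).
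$$

This is outcome (b), and the theorem is proved. ∎

**4.4 Remarks:** Each problem (3) again has $m$ constraints, so the recursion ends in at most $(m+4)^{n-1}$ problems in one variable. We make no claim of practical efficiency.

Only field operations and comparisons occur, so rational data give a rational minimizer or halfline. The proof also holds unchanged over any ordered field, the setting of [8].

The hyperplanes $x_1=\pm x_2$ cannot simply be left out. Consider minimizing $-x_1^2$ on $\{x\in\mathbb R^2:x_1\ge0\}$. The only other member of $\mathcal H$ is $x_1=0$, on which the minimand vanishes, whereas $x_1=x_2$ yields the required halfline $\{\theta(1,1)^T:\theta\ge0\}$.
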